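# A contraction theorem for weakly log-concave measures under a Kurdyka–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a $C^2$ potential on $\mathbb R^d$ that attains a positive minimum and satisfies the Kurdyka–Łojasiewicz curvature condition $\nabla^2U\succeq cU^{-r}I_d$. For $0\le r\le1$, we prove that the Gibbs measure of $U$ is the image of an explicit radial log-concave measure under a $4^r$-Lipschitz Brenier map. The radial measure depends only on $r$, $c$, $\min U$ and $d$, and no upper bound on $\nabla^2U$ is needed. The case $r=0$ is Caffarelli's contraction theorem. The range of $r$ is sharp when $d\ge2$: for $r>1$, no log-concave measure with a positive density has Lipschitz Brenier maps onto the whole class, and the class contains such a measure if and only if $r<1$.

## 1 Introduction

**Motivation:** We consider probability measures on $\mathbb R^d$ with density
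$$\mu(\theta)=\frac{e^{-U(\theta)}}{Z},\qquad Z=\int_{\mathbb R^d}e^{-U(\theta)}d\theta,\tag{1}$$
where the convex potential $U$ may lose its curvature as it grows:
$$\nabla^2U(\theta)\succeq c\,U(\theta)^{-r}I_d.\tag{2}$$
This Kurdyka–Łojasiewicz condition was used for sampling by Gadat et al. (2022) and Crespo et al. (2023). It is the standing assumption of the study of the Unadjusted Langevin Algorithm that prompted this work, which we cite as [S]. There, functional inequalities are derived from (2) one at a time, and the theory is tested on the radial potential
$$U_r(\theta)=(1+\|\theta\|^2)^{\frac1{1+r}}.$$
We ask whether this test case governs the whole class: *is every measure that satisfies (2) a Lipschitz image of a radial measure of this form, with a constant that does not depend on $d$?*

**State of the art:** For $r=0$, the answer is the theorem of Caffarelli (2000): the optimal transport map from $\mathcal N(0_d,c^{-1}I_d)$ to $\mu$ is $1$-Lipschitz. This one statement transfers the Gaussian isoperimetric and Log-Sobolev inequalities to $\mu$, and it bounds all the eigenvalues of the Langevin generator (Milman, 2018).

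The theorem has been extended to other moduli of convexity (Kolesnikov, 2010; Gozlan and Sylvestre, 2025), to perturbations of strongly log-concave measures (Colombo et al., 2017; Gwóźdź, 2026b) and to compactly supported log-concave targets (Gwóźdź, 2026a). Carlier et al. (2024) treat densities with polynomial tails, and Ammari and Figalli (2026) interpolate between that setting and Caffarelli's. Kim and Milman (2012) construct contractions, in general not optimal, from certain non-Gaussian measures to their symmetric log-concave perturbations. For general log-concave targets, Colombo and Fathi (2021) obtain bounds that grow with the position and the dimension. To our knowledge, no Lipschitz bound for the class (2) is known when $r>0$.

**Our framework:** We work with the Brenier map. Between two absolutely continuous probability measures, it is the almost everywhere unique gradient of a convex function that pushes the first onto the second (Brenier, 1991; McCann, 1995). The particular feature of (2) is that the curvature is tied to the *value* of $U$ and not to the position. The potential may grow at different rates in different directions, and we assume neither symmetry nor an upper bound on its Hessian.

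**Our contribution:** We answer the question positively for $0\le r\le1$. The source is a dilation of the measure proportional to $e^{-MU_r}$, with $M\ge\min U+3d$, and the Brenier map is $4^r$-Lipschitz. We then prove that, for $d\ge2$, the class contains a measure with Lipschitz Brenier maps onto all its members exactly when $r<1$. This is the range assumed in [S], which thus receives a geometric characterization.

**Structure of the paper:** Section 2 states the results and compares them with earlier ones. The contraction theorem is proved in Section 3, where Lemma 7 is the key step. Section 4 treats $r\ge1$, and Section 5 draws consequences for functional inequalities. Routine proofs are gathered in the appendices.

## 2 Assumptions and main results

### 2.1 Main assumptions on $U$

**Hypothesis $\mathcal H^r_{KL}(c)$:** Given $r\ge0$ and $c>0$, a function $U:\mathbb R^d\to\mathbb R$ satisfies $\mathcal H^r_{KL}(c)$ if:

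a) $U$ is of class $C^2$.

b) $U$ attains its minimum and $\min U>0$.

c) Inequality (2) holds for all $\theta\in\mathbb R^d$.

We denote by $\mathcal K_r$ the set of measures (1) such that $U$ satisfies $\mathcal H^r_{KL}(c)$ for some $c>0$. Three comments are in order.

- Such a function is strictly convex and has a minimizer. It therefore grows at least linearly, and $Z<\infty$.
- The hypothesis $\mathcal H^r_{KL}(c,L)$ of [S] also requires that $r<1$ and that $\nabla U$ be $L$-Lipschitz. It is used there together with $\min U\lesssim_{uc}d$, where $\lesssim_{uc}$ denotes an inequality up to a universal constant.
- For $0<r<1$, the curvature of $U_r$ is of order $\|\theta\|^{-2r/(1+r)}$. Other members of the class are much flatter. In $\mathbb R^2$, the function
$$U(\theta)=\theta_1^2+\big((1+\theta_1^2)^{1+r}+\theta_2^2\big)^{\frac1{1+r}}\tag{3}$$
satisfies the hypothesis (see Appendix A), and $\partial_{22}U$ is of order $\|\theta\|^{-2r}$ along the first axis.

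**The radial model:** For $0\le r\le1$, $c>0$ and $M>0$, we define
$$V(x)=\Big(M^{1+r}+\frac{(1+r)c}2\|x\|^2\Big)^{\frac1{1+r}},\qquad \nu_{r,c,M}\propto e^{-V}.$$
Up to a dilation, $V$ is $MU_r$. It also has the form of the lower envelope of $U$ in Proposition 17 of [S]. Differentiating gives
$$\nabla V(x)=cV(x)^{-r}x,\qquad \frac{1-r}{1+r}\,cV^{-r}I_d\preceq\nabla^2V\preceq cV^{-r}I_d.\tag{4}$$
Hence $\nu_{r,c,M}$ is log-concave, and it belongs to $\mathcal K_r$ when $r<1$.

### 2.2 Transport results

**Contraction:** Our principal result is the following.

**Theorem 1** *We assume that $U$ satisfies $\mathcal H^r_{KL}(c)$ with $0\le r\le1$, and that $M\ge\min U+3d$. Then the Brenier map $T$ from $\nu_{r,c,M}$ to $\mu$ satisfies*
$$\forall x,x'\in\mathbb R^d,\qquad\|T(x)-T(x')\|\le4^r\|x-x'\|.$$

For $r=0$ this is Caffarelli's theorem with its sharp constant. We do not claim that $4^r$ is optimal for $r>0$. A Gaussian source is impossible when $r>0$, since the class contains measures that are not sub-Gaussian.

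**Obstruction when $r\ge1$:** Let $v$ be the even solution of $v''=v^{-r}$ with $v(0)=1$ and $v'(0)=0$. For a rotation $O$ of $\mathbb R^d$, we set
$$U_O(\theta)=\sum_{i=1}^dv\big((O\theta)_i\big),\qquad\mu_O\propto e^{-U_O}.$$
The eigenvalues of $\nabla^2U_O(\theta)$ are the numbers $v((O\theta)_i)^{-r}$, which lie in $[U_O(\theta)^{-r},1]$. Thus $U_O$ satisfies $\mathcal H^r_{KL}(1)$, its gradient is $1$-Lipschitz, and $\min U_O=d$.

**Theorem 2** *Let $d\ge2$ and $r\ge1$. Let $\eta\propto e^{-W}$ be a probability measure, where $W:\mathbb R^d\to\mathbb R$ is convex. If $r=1$, we also assume that $W$ satisfies $\mathcal H^1_{KL}(c)$ for some $c>0$. Then there is a rotation $O$ such that the Brenier map from $\eta$ to $\mu_O$ is not Lipschitz.*

The obstruction is specific to optimal transport. Taking $\eta=\mu_{I_d}$, we obtain a smooth log-concave product measure whose Brenier map onto a rotated copy of itself is not Lipschitz, although the rotation is an isometry.

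We call a measure *universal* for $\mathcal K_r$ if its Brenier map onto each element of $\mathcal K_r$ is Lipschitz. The two theorems combine as follows (see Appendix B.2).

**Corollary 3** *Let $d\ge2$ and $r\ge0$.*

*i) The class $\mathcal K_r$ contains a universal measure if and only if $r<1$.*

*ii) Some log-concave measure with a positive density on $\mathbb R^d$ is universal for $\mathcal K_r$ if and only if $r\le1$.*

**State of the art comparison:** Table 1 lists the closest results.

| | Target | Bound on the Brenier map |
|---|---|---|
| Caffarelli (2000) | $\nabla^2U\succeq cI_d$ | Lipschitz, dimension-free |
| Colombo and Fathi (2021) | log-concave | grows with the position and with $d$ |
| Carlier et al. (2024) | $1/d$-concave, polynomial tails | Lipschitz |
| Gwóźdź (2026a) | log-concave, compact support | Lipschitz, dimension-free |
| This paper | $\nabla^2U\succeq cU^{-r}I_d$, $r\le1$ | $4^r$-Lipschitz |

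Table 1: Global estimates on Brenier maps. Each result has its own assumptions on the source.

- At a point where $\|\nabla T\|$ is maximal, Caffarelli's argument gives $\|\nabla T(x)\|^2\le(U(T(x))/V(x))^r$. In their setting, Carlier et al. (2024) control the analogous ratio by first proving that $T=\nabla\varphi$ grows at most linearly, through a maximum principle for $\|\nabla\varphi\|^2/\varphi$. Linear growth is not enough here, because $U$ may grow much faster than $V$, as in (3).
- We do not bound $U(T(x))/V(x)$ globally. Instead we add to the second derivative of $\varphi$ a quotient of the type $\|T(x)\|^2/\langle x,T(x)\rangle$, which is related to that of Carlier et al. This term moves the maximum to a point where the ratio is controlled. It is also bounded by the unknown Lipschitz constant, so that it can be absorbed at the end.

## 3 Proof of the main result

Dilating both measures by $\sqrt c$, we may assume that $c=1$. We write $\nu=\nu_{r,1,M}$. We use two published results on the Brenier map from $e^{-F}dx$ on $\mathbb R^d$ to $e^{-H}\mathbf 1_\Omega\,dy$, where $\Omega$ is an open ball or $\mathbb R^d$, and $F,H\in C^2(\mathbb R^d)$.

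- **(R)** The map is a $C^1$ diffeomorphism from $\mathbb R^d$ onto $\Omega$, and it is $C^\infty$ if $F$ and $H$ are (Cordero-Erausquin and Figalli, 2019, Theorem 1).
- **(C)** If the source has a finite second moment, $\nabla^2F\preceq aI_d$ on $\mathbb R^d$ and $\nabla^2H\succeq bI_d$ on $\Omega$, with $a,b>0$, then the map is $\sqrt{a/b}$-Lipschitz (Caffarelli, 2000; see Fathi et al., 2020, for this form).

We also need some moment bounds, proved in Appendix A. The first part is classical (see Fradelizi, 1997).

**Lemma 4** *i) Let $m\propto e^{-F}\mathbf 1_\Omega$ be a probability measure, where $\Omega$ is a closed convex set and $F$ is convex and attains its minimum $F_*$ over $\Omega$. Then*
$$\int F\,dm\le F_*+d,\qquad\int e^{(F-F_*)/2}dm\le2^d.$$
*ii) If $M\ge3d$, then $\sigma^2=\int\|x\|^2d\nu(x)$ satisfies $\sigma^2\le2dM^r\le\frac23M^{1+r}$.*

Theorem 1 follows from the next estimate by an approximation argument, given in Appendix B.1.

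**Proposition 5** *We assume that $U$ is $C^\infty$ and satisfies $\mathcal H^r_{KL}(1)$ with $0\le r\le1$. Let $B$ be an open ball and let $M\ge\inf_BU+3d$. Then the Brenier map $\nabla\varphi$ from $\nu$ to $\mu_B\propto e^{-U}\mathbf 1_B$ is $4^r$-Lipschitz.*

The rest of this section proves Proposition 5. By (R), $\varphi$ is $C^\infty$ and $\Phi=\nabla^2\varphi$ is positive definite. Since $U$ is strongly convex on $B$, (C) and (4) show that
$$\Lambda=\sup_{x\in\mathbb R^d}\|\Phi(x)\|_{op}\in(0,\infty).$$

We translate the target so that its barycenter, which lies in $B$, is $0_d$. The strictly convex function $\varphi$ then has a critical point, so it tends to $+\infty$ at infinity. We normalize it by $\min\varphi=0$.

From now on $y=\nabla\varphi(x)$. The function $U$ and its derivatives are evaluated at $y$, while $V$ and its derivatives are evaluated at $x$. Jensen's inequality and Lemma 4 give $U(0_d)\le\int U d\mu_B\le M-2d$. By convexity,
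$$\langle\nabla U,y\rangle\ge U-U(0_d)\ge U-M+2d.\tag{5}$$

We introduce the diffusion operator obtained by linearizing the Monge–Ampère equation,
$$\mathcal Af=\operatorname{Tr}(\Phi^{-1}\nabla^2f)-\langle\nabla U,\nabla f\rangle.$$
The identities behind the next lemma are standard (see Kolesnikov, 2014).

**Lemma 6** *For any unit vector $e$, with $\varphi_{ee}=\langle\Phi e,e\rangle$, we have*
$$\mathcal Ay=-V^{-r}x,\qquad\mathcal A\varphi\le M,\qquad\mathcal A\langle x,y\rangle\le M-U,\qquad\mathcal A\varphi_{ee}\ge U^{-r}\varphi_{ee}^2-V^{-r}.$$

**Proof:** The change of variables formula reads $\log\det\Phi=U(y)-V(x)+\text{constant}$. Differentiating it in $x_i$ gives $\mathcal Ay_i=-\partial_iV=-V^{-r}x_i$.

Next, $\mathcal A\varphi=d-\langle\nabla U,y\rangle\le M$ by (5). Since $\mathcal Ax_i=-\partial_iU$ and $\langle\Phi^{-1}\nabla x_i,\nabla y_i\rangle=1$, the product rule and (5) give
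$$\mathcal A\langle x,y\rangle=2d-\langle\nabla U,y\rangle-V^{-r}\|x\|^2\le M-U.$$

Finally, differentiating the equation twice in the direction $e$ yields
$$\mathcal A\varphi_{ee}=\operatorname{Tr}\big((\Phi^{-1/2}\,\partial_e\Phi\,\Phi^{-1/2})^2\big)+\langle\nabla^2U\,\Phi e,\Phi e\rangle-\langle\nabla^2Ve,e\rangle.$$
The trace is non-negative and $\|\Phi e\|\ge\varphi_{ee}$. We conclude with (2) and (4). □

**The barrier function:** We set $\rho^2=\frac2{1+r}M^{1+r}-\sigma^2$, so that $\rho^2\ge M^{1+r}/3$ by Lemma 4. We define
$$N(x)=\int\|\nabla\varphi(x)-\nabla\varphi(z)\|^2d\nu(z)+\Lambda^2\rho^2,$$
$$D(x)=\int\langle x-z,\nabla\varphi(x)-\nabla\varphi(z)\rangle\,d\nu(z)+\Lambda\rho^2.$$
The monotonicity of $\nabla\varphi$ gives $D\ge\Lambda\rho^2>0$.

**Lemma 7** *The functions $G=N/D$ and $w=N/D^2$ satisfy*
$$0<G\le\Lambda,\qquad\frac{1+r}{2V^{1+r}}\le w\le\frac3{M^{1+r}},\qquad\mathcal AG\ge w\,(U-M)-2V^{-r}.$$

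**Proof:** A $\Lambda$-Lipschitz gradient of a convex function is cocoercive (Baillon and Haddad, 1977):
$$\|\nabla\varphi(x)-\nabla\varphi(z)\|^2\le\Lambda\langle x-z,\nabla\varphi(x)-\nabla\varphi(z)\rangle.$$
Integrating in $z$ gives $N\le\Lambda D$. Hence $G\le\Lambda$, and $w\le\Lambda/D\le\rho^{-2}\le3/M^{1+r}$.

Since $\nu$ is centered, the Cauchy–Schwarz inequality gives
$$D^2\le N\Big(\int\|x-z\|^2d\nu(z)+\rho^2\Big)=N\big(\|x\|^2+\sigma^2+\rho^2\big)=\frac{2N}{1+r}V^{1+r}.$$
This is the lower bound on $w$.

Since both $\nu$ and $\mu_B$ are centered, expanding the integrals shows that
$$N=\|y\|^2+N_0,\qquad D=\langle x,y\rangle+D_0,$$
with constants $N_0>0$ and $D_0=D(0_d)>0$. The function $(y,t)\mapsto(\|y\|^2+N_0)/t$ is jointly convex on $\mathbb R^d\times(0,\infty)$. The second order term in the chain rule for $\mathcal AG$ is therefore non-negative, and Lemma 6 yields
$$\mathcal AG\ge\frac2D\langle y,\mathcal Ay\rangle-\frac N{D^2}\mathcal AD\ge-2V^{-r}\frac{\langle x,y\rangle}D+w\,(U-M).$$
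It remains to use $\langle x,y\rangle\le D$. □

**Proof:** [Proposition 5] We fix a unit vector $e$ and $\delta>0$, and we consider
$$F_\delta=\varphi_{ee}+\frac r3\,G-\delta\varphi.$$
The first two terms are bounded and $\varphi$ tends to infinity, so $F_\delta$ attains its maximum at some point $x_\delta$. At this point $\mathcal AF_\delta\le0$, and Lemmas 6 and 7 give
$$\varphi_{ee}(x_\delta)^2\le Q+\delta M\sup_BU^r,\qquad Q=\Big(1+\frac{2r}3\Big)\Big(\frac UV\Big)^r-\frac r3\,w\,U^r(U-M).$$
We show that $Q\le6^r$ by separating two cases.

- **Case $U\le V$.** We have $U^r(M-U)\le M^{1+r}$. The upper bound on $w$ and the inequality $\log6\ge5/3$ then give
$$Q\le1+\frac{2r}3+r\le6^r.$$

- **Case $U>V$.** Let $u=U/V$. Since $V\ge M$, we have $U-M\ge(u-1)V>0$. The lower bound on $w$ gives
$$Q\le u^r\Big(1+\frac{2r}3-\frac{r(1+r)}6(u-1)\Big)\le(1+r)\,u^r\Big(1-\frac{ru}6\Big),$$
where we used $r\le1$. The last expression is maximal at $u=6/(1+r)$, where it equals $(6/(1+r))^r\le6^r$.

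For any $x\in\mathbb R^d$, we use $F_\delta(x)\le F_\delta(x_\delta)$, $0<G\le\Lambda$ and $\varphi\ge0$ to obtain
$$\varphi_{ee}(x)\le\Big(6^r+\delta M\sup_BU^r\Big)^{1/2}+\frac r3\Lambda+\delta\varphi(x).$$
We let $\delta\to0$ and then take the supremum over $x$ and $e$. This gives $\Lambda\le6^{r/2}+r\Lambda/3$. Since $\Lambda$ is finite and $1-r/3\ge(2/3)^r$ on $[0,1]$, we conclude that
$$\Lambda\le\Big(\frac{3\sqrt6}2\Big)^r\le4^r.\qquad□$$

## 4 Obstruction when $r\ge1$

We look at the Brenier map from far away. If it were Lipschitz, its rescalings would converge to the gradient of a convex function with a strongly convex Legendre transform. A comparison of the tails of the two measures shows that this Legendre transform is flat in one direction.

### 4.1 Preliminary results

We work under the assumptions of Theorem 2. Since $e^{-W}$ is integrable, $W$ grows at least linearly. We translate $\eta$ so that $W$ is minimal at $0_d$, and we set
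$$W_0=W-W(0_d),\qquad\omega(R)=\min_{\|x\|=R}W_0(x),\qquad\alpha=\liminf_{R\to\infty}\frac{\omega(R)}{v(R)}.$$
The proof of the next lemma is deferred to Appendix C.1.

**Lemma 8** *i) As $R\to\infty$, $v(Rt)/v(R)\to|t|$ locally uniformly in $t$.*

*ii) We have $\alpha\in(0,+\infty]$.*

*iii) For any $b>0$, $\ \limsup_{R\to\infty}v(R)^{-1}\log\eta(\|x\|>bR)\le-\alpha b$.*

**Choice of the rotation:** We choose $R_n\to\infty$ and unit vectors $e_n$ such that
$$\omega(R_n)/v(R_n)\to\alpha,\qquad W_0(R_ne_n)=\omega(R_n),\qquad e_n\to e.$$
Let $O$ be a rotation with $Oe=(1,\dots,1)/\sqrt d$, and let $|y|_O=\|Oy\|_1/\sqrt d$. Then
$$|y|_O\ge\langle y,e\rangle,\quad\text{with equality on an open cone that contains }e.\tag{6}$$
By Lemma 8 i), for any fixed radius $a>0$ and any sequence $y_n\to y$,
$$v(R_n)^{-1}\log\mu_O\big(B(R_ny_n,a)\big)\longrightarrow-\sqrt d\,|y|_O.\tag{7}$$

**The limit map:** We assume, for a contradiction, that the Brenier map $\nabla\varphi$ from $\eta$ to $\mu_O$ is $\Lambda$-Lipschitz. The convex functions
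$$\varphi_n(x)=R_n^{-2}\big(\varphi(R_nx)-\varphi(0_d)\big)$$
have $\Lambda$-Lipschitz gradients, and $\nabla\varphi_n(0_d)\to0_d$. Along a subsequence they converge in $C^1_{loc}$ to a convex function $\varphi_\infty$. Its gradient is $\Lambda$-Lipschitz, and $\min\varphi_\infty=\varphi_\infty(0_d)=0$.

**Proposition 9** *Under this assumption $\alpha$ is finite, and with $\gamma=\sqrt d/\alpha$:*

*i) For any $y\in\mathbb R^d$, there is $x$ such that $\nabla\varphi_\infty(x)=y$ and $\|x\|\le\gamma|y|_O$.*

*ii) For any $t\in(0,1)$, $\ \gamma\,|\nabla\varphi_\infty(te)|_O\le t$.*

**Proof:** i) Let $b>0$ be such that $\alpha b>\sqrt d\,|y|_O$. By (7) and Lemma 8 iii), for large $n$,
$$\eta\big(\nabla\varphi\in B(R_ny,1)\big)=\mu_O\big(B(R_ny,1)\big)>\eta(\|x\|>bR_n).$$
Hence there is $x_n$ with $\|x_n\|\le b$ and $\|\nabla\varphi_n(x_n)-y\|\le1/R_n$. Any limit point $x$ of $(x_n)$ satisfies $\|x\|\le b$ and $\nabla\varphi_\infty(x)=y$.

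If $\alpha=\infty$, letting $b\to0$ gives $\nabla\varphi_\infty(0_d)=y$ for every $y$, which is absurd. So $\alpha$ is finite, and we conclude by compactness as $b$ decreases to $\gamma|y|_O$.

ii) On the ball $B_n=B(tR_ne_n,1-t)$, convexity gives $W_0\le t\,\omega(R_n)+\max_{\|z\|\le1}W_0(z)$. Therefore
$$\liminf_{n\to\infty}v(R_n)^{-1}\log\eta(B_n)\ge-\alpha t.$$
The image of $B_n$ under $\nabla\varphi$ lies in $B(R_n\nabla\varphi_n(te_n),\Lambda)$, so this last ball has $\mu_O$-measure at least $\eta(B_n)$. By (7), $\sqrt d\,|\nabla\varphi_\infty(te)|_O\le\alpha t$. □

### 4.2 Proof of Theorem 2

Let $\psi$ be the Legendre transform of $\varphi_\infty$. It is $\Lambda^{-1}$-strongly convex and $\psi(0_d)=0$. We estimate it near $y_0=e/\gamma$.

- **Lower bound at $y_0$.** By (6) and Proposition 9 ii), $\varphi_\infty(e)=\int_0^1\langle\nabla\varphi_\infty(te),e\rangle dt\le1/(2\gamma)$. Hence
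$$\psi(y_0)\ge\langle e,y_0\rangle-\varphi_\infty(e)\ge\frac1{2\gamma}.\tag{8}$$

- **Upper bound near $y_0$.** By Proposition 9 i), $\psi$ is finite and has at each point $y$ a subgradient of norm at most $\gamma|y|_O$. Thus $\psi(y)-\psi(y')\le\gamma|y|_O\|y-y'\|$ for all $y,y'$. Taking Riemann sums along a piecewise $C^1$ path $\xi$ with $\xi(0)=0_d$, we get
$$\psi(\xi(1))\le\gamma\int_0^1|\xi(t)|_O\,\|\xi'(t)\|\,dt.$$
Since $d\ge2$, there is a unit vector $e'\perp e$. For $K>0$ and $\delta>0$, we take
$$\xi(t)=\frac{te\pm\delta g(t)e'}\gamma,\qquad g(t)=\Big(1+\frac{\log t}K\Big)_+,\qquad\text{so that}\quad\int_0^1t\,g'(t)^2dt=\frac1K.$$
The ratio $g(t)/t$ is bounded. For $\delta$ small enough, depending on $K$, the path therefore stays in the cone of (6) for $t>0$, and $|\xi(t)|_O=t/\gamma$. It follows that
$$\psi\Big(y_0\pm\frac\delta\gamma e'\Big)\le\frac1\gamma\int_0^1t\Big(1+\frac{\delta^2g'(t)^2}2\Big)dt=\frac1{2\gamma}\Big(1+\frac{\delta^2}K\Big).\tag{9}$$

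Combining (8) and (9) with the strong convexity of $\psi$, we obtain
$$\frac{\delta^2}{\gamma^2\Lambda}\le\psi\Big(y_0+\frac\delta\gamma e'\Big)+\psi\Big(y_0-\frac\delta\gamma e'\Big)-2\psi(y_0)\le\frac{\delta^2}{\gamma K}.$$
Hence $K\le\gamma\Lambda$ for every $K>0$, which is a contradiction. □

## 5 Functional inequalities under $\mathcal H^r_{KL}(c)$

For a probability measure $m$, we write $m[f]=\int f\,dm$ and
$$\mathcal E_m(f)=m[\|\nabla f\|^2],\qquad Ent_m(f^2)=m[f^2\log f^2]-m[f^2]\log m[f^2].$$
For $k\ge1$, we define the min-max values of the Langevin generator by
$$\lambda_k(m)=\inf_E\ \sup_{f\in E\setminus\{0\}}\frac{\mathcal E_m(f)}{m[f^2]},$$
where $E$ ranges over the $(k+1)$-dimensional spaces of bounded Lipschitz functions. As in [S], $C_P(m)=\lambda_1(m)$ is the spectral gap. The isoperimetric profile $I_m(a)$ is the infimum of the Minkowski boundary measure over the sets of measure $a$.

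Theorem 1 reduces the study of these quantities to the radial model, for which we prove the following in Appendix C.2.

**Lemma 10** *Let $0\le r\le1$, $M\ge3d$ and $\nu=\nu_{r,1,M}$. Then $C_P(\nu)\gtrsim_{uc}M^{-r}$. Moreover, there is a universal constant $C$ such that, for any $s\in(0,1]$ and any locally Lipschitz $f\in L^4(\nu)$,*
$$Ent_\nu(f^2)\le C\Big(M+\log\frac1s\Big)^r\mathcal E_\nu(f)+s\,\|f-\nu[f]\|_{L^4(\nu)}^2.$$

**Corollary 11** *We assume that $U$ satisfies $\mathcal H^r_{KL}(c)$ with $0\le r\le1$. Let $M=\min U+3d$ and $\nu=\nu_{r,c,M}$.*

*i) For all $k,n\ge1$, $\ \lambda_k(\mu)\ge16^{-r}\lambda_k(\nu)$ and $I_{\mu^{\otimes n}}\ge4^{-r}I_{\nu^{\otimes n}}$.*

*ii) $C_P(\mu)\gtrsim_{uc}cM^{-r}$.*

*iii) There is a universal constant $C$ such that, for any $s\in(0,1]$ and any locally Lipschitz $f\in L^4(\mu)$,*
$$Ent_\mu(f^2)\le\beta(s)\,\mathcal E_\mu(f)+s\,\|f-\mu[f]\|^2_{L^4(\mu)},\qquad\beta(s)=\frac Cc\Big(M+\log\frac1s\Big)^r.$$

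**Proof:** We use the usual contraction principle (see Milman, 2018, for the eigenvalues). The map $T$ of Theorem 1 is a $C^1$ diffeomorphism by (R). The law of $f\circ T$ under $\nu$ is that of $f$ under $\mu$, and $\mathcal E_\nu(f\circ T)\le16^r\mathcal E_\mu(f)$. This proves the eigenvalue bound. Together with Lemma 10 and a dilation, it also proves ii) and iii).

The product map $T^{\otimes n}$ is $4^r$-Lipschitz. It sends the $\varepsilon$-neighborhood of the preimage of a set into the $4^r\varepsilon$-neighborhood of that set, which gives the isoperimetric bound. □

When $\min U\lesssim_{uc}d$ and $c$ is fixed, Section 4 of [S] gives a spectral gap of order at least $d^{-(1+r)^2}$ and a weak Log-Sobolev rate of order $d^{(1+r)^2}\log(1/s)$. Corollary 11 gives $d^{-r}$ and $(d+\log(1/s))^r$. The order of this spectral gap is attained by $U(\theta)=d+cd^{-r}\|\theta\|^2/2$.

Bounds of the type ii) and iii) can also be approached without transport, through harmonic mean estimates on the curvature (Veysseire, 2010) or by restriction to sublevel sets. The transport map gives in addition the comparison i), with one explicit constant for all eigenvalues and all tensor powers.

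## A Some basic properties

**Proof:** [Lemma 4] i) Let $x_*$ minimize $F$ over $\Omega$, and let $t\in(0,1)$. The map $x\mapsto x_*+t(x-x_*)$ sends $\Omega$ into itself, and $F(x_*+t(x-x_*))-F_*\le t(F(x)-F_*)$. Hence
$$\int_\Omega e^{-t(F-F_*)}dx\le t^{-d}\int_\Omega e^{-(F-F_*)}dx,\qquad\text{that is,}\qquad m\big[e^{(1-t)(F-F_*)}\big]\le t^{-d}.$$
The choice $t=1/2$ gives the second bound. Jensen's inequality and the limit $t\to1$ give the first one.

ii) We integrate by parts against the vector field $V^rx$, and we use (4) and part i):
$$\sigma^2=\nu\big[\langle\nabla V,V^rx\rangle\big]=d\,\nu[V^r]+r\,\nu\big[\|x\|^2/V\big]\le d(M+d)^r+\frac{\sigma^2}M.$$
Since $M\ge3d\ge3$, we get $\sigma^2\le\frac32\cdot\frac43\,dM^r=2dM^r$. □

**The example (3):** We write $U=\theta_1^2+P$. The function $P$ is smooth. It is convex, being the $\ell^{1+r}$ norm of the pair of non-negative convex functions $(1+\theta_1^2,|\theta_2|^{2/(1+r)})$. Differentiating gives
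$$\partial_{11}P\le6,\qquad\frac{2(1-r)}{(1+r)^2}P^{-r}\le\partial_{22}P\le2P^{-r}.$$
Since $\nabla^2P\succeq0$, for any $\xi\in\mathbb R^2$ we have
$$2\xi_1^2\le\langle\nabla^2U\xi,\xi\rangle,\qquad\partial_{22}P\,\xi_2^2\le2\langle\nabla^2P\xi,\xi\rangle+12\xi_1^2\le6\langle\nabla^2U\xi,\xi\rangle.$$
As $U\ge P\ge1$, inequality (2) follows for some $c>0$.

## B Proofs of the results in Sections 2 and 3

### B.1 Proof of Theorem 1

We keep $c=1$ and denote by $\theta^*$ the minimizer of $U$. Let $U_n=U*\zeta_n$, where $\zeta_n$ is a smooth even probability density supported in $B(0_d,1/n)$. Then $U_n\to U$ pointwise, and Jensen's inequality gives
$$U_n\ge U,\qquad\nabla^2U_n\succeq(U^{-r}*\zeta_n)I_d\succeq U_n^{-r}I_d.$$
We set $M_n=M+U_n(\theta^*)-U(\theta^*)$. By Proposition 5, the Brenier map $T_n$ from $\nu_n=\nu_{r,1,M_n}$ to $\mu_n\propto e^{-U_n}\mathbf 1_{B(\theta^*,n)}$ is $4^r$-Lipschitz. By dominated convergence, $\nu_n\to\nu$ and $\mu_n\to\mu$ in total variation.

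The mass $\mu_n(B(T_n(0_d),4))$ is at least $\nu_n(B(0_d,1))$, which is bounded away from zero. Since $(\mu_n)$ is tight, the sequence $T_n(0_d)$ is bounded. A subsequence of $(T_n)$ therefore converges locally uniformly to a $4^r$-Lipschitz map $T$. This map is the gradient of a convex function and pushes $\nu$ onto $\mu$. By uniqueness, it is the Brenier map. □

### B.2 Proof of Corollary 3

The two negative statements follow from Theorem 2. For the positive ones, we show that $\nu_{r,1,3d+1}$ is universal when $r\le1$; the conclusion then follows from (4).

Let $U$ satisfy $\mathcal H^r_{KL}(c)$. If $u_*=\min U>1$, the function $U-u_*+1$ defines the same measure and is at least $U/u_*$, so it satisfies $\mathcal H^r_{KL}(cu_*^{-r})$. After changing $c$, we may thus assume that $\min U\le1$.

Theorem 1 then gives a Lipschitz Brenier map $T$ from $\nu_{r,c,3d+1}$ to $\mu$. The Lipschitz map $x\mapsto T(x/\sqrt c)$ is the Brenier map from $\nu_{r,1,3d+1}$ to $\mu$. □

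## C Proofs of the results in Sections 4 and 5

### C.1 Proof of Lemma 8

i) We have $(v')^2=2\int_1^vu^{-r}du$. If $r>1$, it follows that $v(R)\sim R\sqrt{2/(r-1)}$.

If $r=1$, then $v'=\sqrt{2\log v}$ on $\mathbb R_+$. The bound $v(R)\le1+R^2/2$ gives $v(R)=O(R\sqrt{\log R})$. Since $v$ grows at least linearly, $\log v(R)\sim\log R$, and so $v(R)\sim R\sqrt{2\log R}$.

In both cases $v(Rt)/v(R)\to|t|$ pointwise. The convergence is locally uniform by convexity.

ii) There is $a>0$ such that $\omega(R)\ge aR$ for large $R$, which settles the case $r>1$.

If $r=1$, let $g(t)=W(tu)$ for a unit vector $u$. On $\mathbb R_+$ we have $g''\ge c/g$ and $g'\ge0$, hence $(g')^2\ge2c\log(g/g(0))$. For large $R$, uniformly in $u$,
$$W_0(2Ru)\ge Rg'(R)\ge R\sqrt{2c\log\big(aR/W(0_d)\big)}.$$
Comparing with the asymptotics of $v$ gives $\alpha>0$.

iii) By convexity, $W_0(Rz)\ge\omega(R)\|z\|$ for $\|z\|\ge1$. As soon as $\omega(R)\ge1$,
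$$\int_{\|x\|>R}e^{-W_0}dx\le R^de^{-\omega(R)}\int_{\|z\|>1}e^{1-\|z\|}dz.$$
We apply this with $bR$ in place of $R$. The claim follows from $\log R=o(v(R))$ and from $\liminf\omega(bR)/v(R)\ge\alpha b$, which is a consequence of i). □

### C.2 Proof of Lemma 10

**Spectral gap:** A radial log-concave measure on $\mathbb R^d$ with second moment $\sigma^2$ has a spectral gap $\gtrsim_{uc}d/\sigma^2$ (Bobkov, 2003; Bobkov, 1999, for $d=1$). Lemma 4 then gives $C_P(\nu)\gtrsim_{uc}M^{-r}$.

**A weighted Log-Sobolev inequality:** We use the change of variables $z=V(x)^{-r/2}x$. Then
$$q=\frac{\|z\|^2}2=\frac{V-M^{1+r}V^{-r}}{1+r}$$
is a concave function of $V\in[M,\infty)$, with derivative in $[\frac1{1+r},1]$. Hence $V=g(q)$, where $g$ is convex, $1\le g'\le1+r$ and $qg'(q)\le g(q)$.

The inverse map is $x=g(q)^{r/2}z$. Its differential is symmetric, with the eigenvalue $g^{r/2}$ in the $d-1$ tangential directions and $g^{r/2}J$ in the radial one, where $J=1+rqg'/g\in[1,2]$. The density of $z$ is therefore proportional to
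$$J\exp\Big(-g(q)+\frac{rd}2\log g(q)\Big).$$
Since $g\ge3d$, the function $g-\frac{rd}2\log g$ is convex in $q$, with derivative at least $5/6$. It is thus $\frac56$-strongly convex in $z$.

By the Bakry–Émery criterion and the Holley–Stroock perturbation lemma (see Bakry et al., 2014), the law of $z$ satisfies $Ent(f^2)\le\frac{24}5\mathcal E(f)$. Returning to the variable $x$, we obtain
$$Ent_\nu(f^2)\le20\int V^r\|\nabla f\|^2d\nu.\tag{10}$$

**Truncation:** Let $f_0=f-\nu[f]$, let $t\ge4M$, and let $\chi=\min\{1,(t+1-V)_+\}$. By Lemma 4,
$$p=\nu(V>t)\le2^de^{-(t-M)/2}\le e^{-t/4}.$$
Rothaus' lemma and the subadditivity of the entropy (see Bakry et al., 2014) give
$$Ent_\nu(f^2)\le2\nu[f_0^2]+Ent_\nu(f_0^2\chi^2)+Ent_\nu(H),\qquad H=f_0^2(1-\chi^2).$$
We bound the three terms, all norms being taken with respect to $\nu$.

- The spectral gap gives $\nu[f_0^2]\lesssim_{uc}M^r\mathcal E_\nu(f)$.
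- Since $V^r\|\nabla V\|^2\le2V$, inequality (10) and the Cauchy–Schwarz inequality give
$$Ent_\nu(f_0^2\chi^2)\le40(t+1)^r\mathcal E_\nu(f)+80(t+1)p^{1/2}\|f_0\|_4^2.$$
- The function $H$ vanishes on $\{V\le t\}$, so $\|H\|_1\le p^{1/2}\|H\|_2$. By Jensen's inequality and $\log u\le\sqrt u$,
$$Ent_\nu(H)\le2\|H\|_1\log\frac{\|H\|_2}{\|H\|_1}\le2\big(\|H\|_1\|H\|_2\big)^{1/2}\le2p^{1/4}\|f_0\|_4^2.$$

The total coefficient of $\|f_0\|_4^2$ is $\lesssim_{uc}e^{-t/16}$. It is at most $s$ for $t=K(M+\log(1/s))$, where $K$ is a large universal constant. □

## References

[S] The source paper, on the entropic convergence of the Unadjusted Langevin Algorithm under $\mathcal H^r_{KL}(c,L)$. The copy we used carries neither title nor author names.

B. Ammari and A. Figalli. A dimension-free interpolation of Caffarelli's contraction theorem. arXiv:2605.24443, 2026.

J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, 26, 1977.

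D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.

S. G. Bobkov. Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

G. Carlier, A. Figalli and F. Santambrogio. On optimal transport maps between $1/d$-concave densities. arXiv:2404.05456, 2024.

M. Colombo and M. Fathi. Bounds on optimal transport maps onto log-concave measures. *J. Differential Equations*, 271, 2021.

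M. Colombo, A. Figalli and Y. Jhaveri. Lipschitz changes of variables between perturbations of log-concave measures. *Ann. Sc. Norm. Super. Pisa*, 17, 2017.

D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. arXiv:1902.07621, 2019.

M. Crespo, S. Gadat and X. Gendre. Stochastic Langevin Monte Carlo for (weakly) log-concave posterior distributions. arXiv:2301.03077, 2023.

M. Fathi, N. Gozlan and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. Partial Differential Equations*, 59, 2020.

M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

S. Gadat, F. Panloup and C. Pellegrini. On the cost of Bayesian posterior mean strategy for log-concave models. Preprint, 2022.

N. Gozlan and M. Sylvestre. Global regularity estimates for optimal transport via entropic regularisation. arXiv:2501.11382, 2025.

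M. Gwóźdź. Dimension-free Lipschitz bounds for Brenier maps to compact log-concave targets. arXiv:2608.15906, 2026a.

M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026b.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

A. V. Kolesnikov. On global Hölder estimates for optimal transportation. *Math. Notes*, 88, 2010.

A. V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 34, 2014.

R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80, 1995.

E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*, 8, 2018.

L. Veysseire. A harmonic mean bound for the spectral gap of the Laplacian on Riemannian manifolds. *C. R. Math. Acad. Sci. Paris*, 348, 2010.
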